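Claude

*Autonomous unpublished manuscript*

CONVERSES TO FINITE CONVERGENCE OF NONSMOOTH NEWTON METHODS FOR AFFINE VARIATIONAL INEQUALITIES

**Abstract**—This note considers Newton's method, with step sizes in $(0,1]$, for the natural or normal map of a closed convex set $S\subseteq R^n$. The method can reach the solution of every strictly convex quadratic program over $S$ from all nearby starting points if and only if $S$ is locally polyhedral. If $k$ iterations suffice for all such programs and all starting points, even with the best step sizes and Jacobians, then $S$ is a polyhedron with at most $2^{8^{k^2}}$ facets, whatever its dimension.

Chen [1] proved that Newton-type methods based on the min operator or the Minty map terminate whenever they converge to a b-regular solution of an affine variational inequality. Related results are given in [2–4], and Roubal [5] recently obtained one for the semismooth\* Newton method on a box. In all of these, finite termination is derived from polyhedral structure. Both equations make sense over any closed convex set, however, and we ask what finite convergence reveals about the set. We show that finite convergence on all strictly convex quadratic programs (QP) forces the set to be locally polyhedral, and that a uniform bound on the number of iterations bounds its number of facets. The lower bounds known to us concern particular feasible sets. For example, the Harker–Pang method may need $n$ iterations on $R^n_+$ [6], and the active-set method needs exponentially many on specially constructed polytopes [7]. The bounds below hold on *every* polyhedron and for every choice of step sizes in $(0,1]$.

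Let $S\subseteq R^n$ be a nonempty closed convex set with Euclidean projection $\Pi$. Let $f(x)=Mx+q$, where $M$ is positive definite. The variational inequality has a unique solution $x^*\in S$, characterized by

$$(x-x^*)^Tf(x^*)\ge 0\quad\text{for all }x\in S.\tag{1}$$

It is a strictly convex QP when $M$ is symmetric. Formulation 1 uses the natural map $H_1$ and Formulation 2 uses the normal map $H_2$:

$$H_1(x)=x-\Pi(x-f(x)),\qquad H_2(y)=f(\Pi(y))+y-\Pi(y).\tag{2}$$

Their unique zeros are $x^*$ and $y^*=x^*-f(x^*)$. For $S=R^n_+$ these are the two equations of [1]. For other polyhedra, [1] applies them to the system with multipliers, whereas we project onto $S$ itself.

Put $A=I-M$. The unknown $z$ stands for $x$ in Formulation 1 and for $y$ in Formulation 2. In Formulation 1 we also write $y=Ax-q$. At each iteration $\Pi$ is linearized at $y$ by a matrix $V$, of which we require only the following.

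**CONDITION 1.** *$V$ is symmetric, its eigenvalues lie in $[0,1]$, and $V(y-\Pi(y))=0$.*

Every element of the Clarke Jacobian $\partial\Pi(y)$ satisfies this condition. Indeed, $\Pi$ is nonexpansive, is the gradient of a convex function, and is constant on the ray from $\Pi(y)$ through $y$. The condition therefore holds at points of differentiability, and it passes to limits and convex combinations. The subproblem is the linear system

$$\bar x=\Pi(y)+V(\bar y-y),\qquad \bar y=A\bar x-q.\tag{3}$$

Eliminating $\bar y$ gives the Newton equation for $H_1$, and eliminating $\bar x$ gives the one for $H_2$. The system is nonsingular. If $(I-AV)e=0$, multiplication by $(Ve)^T$ gives $(Ve)^TM(Ve)+e^TV(I-V)e=0$, so $Ve=0$ and then $e=0$.

**ALGORITHM 1.**

Step 0. *Choose $z^0$ and set $k=0$.*

Step 1. *If $z^k$ solves the equation, stop.*

Step 2. *Choose $V^k$ satisfying Condition 1 at $y^k$, and obtain $\bar z^k$ from (3).*

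Step 3. *Choose $0<\lambda^k\le1$, set $z^{k+1}=z^k+\lambda^k(\bar z^k-z^k)$, increase $k$ by one, and return to Step 1.*

A *run* is any sequence produced in this way; the choices may even use knowledge of the solution. A *Newton run* is one with $V^k\in\partial\Pi(y^k)$ for all $k$. Newton runs include those of Pang's method [8], since a directional derivative $\Pi'(y;e)$ equals $Ve$ for some $V\in\partial\Pi(y)$ [9]. In both formulations $y^{k+1}=y^k+\lambda^k(\bar y^k-y^k)$, and $z^k=z^*$ implies $y^k=y^*$. All results below hold for either formulation.

Our hard problems come from one family. Given $p\in S$, a unit vector $a$ and $0<\rho<1$, let

$$f(x)=(I-\rho aa^T)(x-p).\tag{4}$$

Then $x^*=y^*=p$. For $t\ge0$ put $y(t)=p+ta$, $w(t)=y(t)-\Pi(y(t))$ and $d(t)=\|w(t)\|$. In Formulation 1, a point $x$ with $a^T(x-p)>0$ corresponds to $y=y(\rho a^T(x-p))$.

The function $d$ is convex and $d(0)=0$. Wherever $d(t)>0$, it is differentiable with $d'(t)=a^Tw(t)/d(t)\ge d(t)/t$, and we define

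$$\nu(t)=t-\frac{d(t)}{d'(t)}\in[0,t),\qquad \theta(t)=\frac{\rho d'(t)^2}{1-\rho+\rho d'(t)^2}.$$

The map $\nu$ is the supporting hyperplane step of the LP-Newton method [10]. The first result compares every admissible subproblem with this step.

**PROPOSITION 1.** *The functions $\nu$ and $\theta$ are nondecreasing on $\{t>0:d(t)>0\}$. For problem (4), if $y=y(t)\notin S$ and $V$ satisfies Condition 1, then $\bar y=y(\bar t)$ with*

$$\theta(t)\nu(t)\le\bar t\le\rho t.\tag{5}$$

PROOF. Since $d'$ is positive and nondecreasing, $\theta$ is nondecreasing. If $\tau<t$ and $d(\tau)>0$, convexity gives $d(t)\le d(\tau)+d'(t)(t-\tau)$. Hence $\nu(t)\ge\tau-d(\tau)/d'(t)\ge\nu(\tau)$.

By (3), $\bar y-p=\rho aa^T(\bar x-p)$ is a multiple $\bar ta$ of $a$, and $\bar x-p=ta-w+(\bar t-t)Va$. With $u=1-a^TVa$ we obtain

$$\bar t=\frac{\rho(ut-dd')}{1-\rho+\rho u}.$$

The component of $a$ orthogonal to $w$ has squared length $1-d'^2$, so Condition 1 gives $d'^2\le u\le1$. Therefore $0<dd'=d'^2(t-\nu)\le u(t-\nu)$, and so $u\nu\le ut-dd'\le ut$. Finally, $\rho u/(1-\rho+\rho u)$ increases with $u$ and thus lies in $[\theta,\rho]$. ∎

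The set $S$ is *locally polyhedral* if its intersection with every cube is a polytope or empty. For $p\in S$, let $R_p=\{\tau(x-p):\tau\ge0,\ x\in S\}$ be the cone of feasible directions. The following criterion is due to Klee [11]. We include a short proof.

**PROPOSITION 2.** *If $R_p$ is closed for every $p\in S$, then $S$ is locally polyhedral.*

PROOF. We use induction on $n$, the case $n=0$ being trivial. Fix $p\in S$ and put $C=R_p$. The cone of feasible directions of $C$ at $c\in C$ is $C+\operatorname{span}\{c\}$. This equals $R_{p+\varepsilon c}$ whenever $\varepsilon>0$ and $p+2\varepsilon c\in S$, so it is closed.

Cones of feasible directions commute with finite intersections of convex sets. Hence the induction hypothesis applies to the intersection of $C$ with each facet of $[-1,1]^n$, and $C$ is finitely generated. Scale its generators to lie in $S-p$. By Carathéodory's theorem, their convex hull with $0$ contains a neighborhood of $0$ in $C$. Thus $S$ coincides with $p+C$ near $p$.

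For a cube $Q$, each point of $S\cap Q$ consequently has a neighborhood containing at most one extreme point of $S\cap Q$. By compactness there are only finitely many. ∎

We also use the following standard facts [12]. Let $S$ be a polyhedron. For a nonempty face $F$, let $N_F$ be the normal cone of $S$ on the relative interior $\operatorname{ri}F$. The *cells* $C_F=F+N_F$ are $n$-dimensional polyhedra covering $R^n$, and $\Pi$ is affine on each of them. If $V_F$ is its Jacobian on $C_F$, then $\partial\Pi(y)=\operatorname{conv}\{V_F:y\in C_F\}$.

**THEOREM 1.** *The following statements are equivalent.*

(a) *$S$ is locally polyhedral.*

(b) *For every positive definite $M$ and every $q$, the solution $z^*$ has a neighborhood in which (3) gives $\bar z=z^*$ for all $V\in\partial\Pi(y)$.*

(c) *For every strictly convex QP over $S$, the solution $z^*$ has a neighborhood from each point of which at least one run reaches $z^*$.*

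*If (a) fails, there are $p$ and $a$ with the following property. For every $0<\rho<1$, no run for problem (4) starting at $z^0=p+ta$, $t>0$, reaches the solution, although every such run with $\sum\lambda^k=\infty$ converges to it.*

PROOF. That (a) implies (b) is the known argument of [1–3]. Intersecting $S$ with a cube centered at $x^*$ does not change $\Pi$ near $y^*$, so we may assume that $S$ is a polyhedron. For $y$ near $y^*$, every cell containing $y$ contains $y^*$. Hence $x^*=\Pi(y)+V(y^*-y)$ for all $V\in\partial\Pi(y)$, and $(x^*,y^*)$ solves (3). Clearly (b) implies (c).

Suppose that (a) fails. By Proposition 2, there are $p\in S$ and a unit vector $a$ that lies in the closure of $R_p$ but not in $R_p$. Then $d(t)>0$ for all $t>0$, and $d(\tau)/\tau\to0$ as $\tau\downarrow0$. It follows that $\nu(t)>0$ for all $t>0$, because $\nu(t)=0$ would give $d(\tau)\ge d'(t)\tau$ for all $\tau\geq 0$.

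By (5) and induction, $y^k=y(t^k)$ with

$$0<t^{k+1}\le\bigl(1-(1-\rho)\lambda^k\bigr)t^k.$$

The solution is never reached, so (c) fails. If $\sum\lambda^k=\infty$, then $t^k\to0$. In Formulation 1 we also have $\|\bar x^k-p\|\le2t^k$, and Step 3 then gives $x^k\to p$. ∎

Thus either one Newton step suffices near the solution of every problem, or there is a QP, with condition number as close to one as desired, on which no number of steps suffices. We turn to a quantitative form of this statement.

**DEFINITION 1.** *$K(S)$ is the least integer $k\ge 0$ such that, for every strictly convex QP over $S$ and every $z^0$, at least one run reaches $z^*$ within $k$ iterations. If there is no such integer, $K(S)=\infty$.*

For $y\notin S$, let $\psi_y(x)=(y-\Pi(y))^T(x-\Pi(y))$. This affine function is positive at $y$ and nonpositive on $S$.

**DEFINITION 2.** *A chain of length $k$ consists of distinct points $y_1,\dots,y_k\notin S$ and $p\in S$, lying in this order on a line, such that $\psi_{y_j}(y_{j+1})<0$ for $1\le j<k$.*

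**PROPOSITION 3.** *If $S$ has a chain of length $k$, then $K(S)\ge k$.*

PROOF. Write $y_j=y(t_j)$ with $t_1>\dots>t_k>0$. Since $\psi_{y(t)}(y(\tau))=d(t)d'(t)(\tau-\nu(t))$, we have $\nu(t_j)>t_{j+1}$ for $j<k$. Choose $\rho$ so close to one that $\theta(t_k)\nu(t_j)\ge t_{j+1}$ for all $j<k$, and consider problem (4).

By Proposition 1, an iterate $y(t)$ with $t\ge t_j$, $j<k$, is followed by an iterate on the ray with parameter at least $t_{j+1}$. Choose $z^0$ so that $y^0=y_1$. Then $y^0,\dots,y^{k-1}$ differ from $p$ in every run. ∎

Chains will be obtained from flags of faces and from planar sections. The *rank* of a polyhedron is its dimension minus that of its lineality space. A *section* is a two-dimensional intersection with an affine plane, and an *edge* is a one-dimensional face.

**PROPOSITION 4.** *A polyhedron $S$ of rank $r\ge1$ has a chain of length $r$.*

PROOF. Take nonempty faces $F_0\subset F_1\subset\dots\subset F_r=S$, each a facet of the next. If $y\in\operatorname{aff}F_j\setminus F_j$, then $y\notin S$. Moreover $\psi_y<0$ on $\operatorname{ri}F_j$, since otherwise $\psi_y$ would vanish on all of $\operatorname{aff}F_j$.

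We construct a chain of length $j$ in $\operatorname{aff}F_j$ with end point in $\operatorname{ri}F_j$. For $j=1$, take any $y_1\in\operatorname{aff}F_1\setminus F_1$ and $p\in\operatorname{ri}F_1$. Given such a chain $y_1,\dots,y_j,p$ with $j<r$, choose $p'\in\operatorname{ri}F_j$ on its line beyond $p$, and write $y_i=p+\tau_i(p-p')$. Fix $c\in\operatorname{ri}F_{j+1}$ and, for $0<\varepsilon<1$, put

$$\tilde y_{j+1}=p-\varepsilon(c-p),\qquad\tilde p=p'+\varepsilon(c-p'),\qquad\tilde y_i=\tilde y_{j+1}+\tau_i(\tilde y_{j+1}-\tilde p).$$

Then $\tilde p\in\operatorname{ri}F_{j+1}$. Also $\tilde y_{j+1}\in\operatorname{aff}F_{j+1}\setminus F_{j+1}$, because $p\notin\operatorname{ri}F_{j+1}$. As $\varepsilon\downarrow0$, we have $\tilde y_i\to y_i$ for $i\le j$ and $\tilde y_{j+1}\to p$. The relations $y_i\notin S$, $\psi_{y_i}(y_{i+1})<0$ and $\psi_{y_j}(p)<0$ persist under small perturbations, since $\Pi$ is continuous. For small $\varepsilon$ we obtain the required chain of length $j+1$. ∎

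A section does not determine the projections of the points in its plane, since these depend on the rest of $S$. The next argument therefore uses nothing about $\psi_y$ except that it separates $y$ from $S$.

**PROPOSITION 5.** *If $S$ has no chain of length greater than $k$, then every section of $S$ has at most $4^{k+2}$ edges.*

PROOF. Take $N$ edges of a section. Some $m\ge N/2$ of them have outer normals in one half-open semicircle. Number these in the order of their normals. We may assume $m\ge4$.

Let $\ell_i$ be a nonzero affine function on the plane that vanishes on edge $i$ and is nonpositive on the section. Let $p_i$ be a relative interior point of that edge, so that $\ell_j(p_i)<0$ for $j\ne i$. Let $b_{ij}$ be the common zero of $\ell_i$ and $\ell_j$. For $i<j<l$ we have $\ell_j=\alpha\ell_i+\beta\ell_l+\gamma$ with $\alpha,\beta>0$, and evaluation at $p_j$ shows that $\gamma>0$. This has three consequences.

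(i) $b_{il}\notin S$, since $\ell_j(b_{il})=\gamma$.

(ii) $b_{ij}$ lies strictly between $b_{il}$ and $p_i$, and $b_{jl}$ lies strictly between $b_{il}$ and $p_l$, since $\ell_j$ changes sign on both segments.

(iii) $p_j$ lies strictly between $b_{ij}$ and $b_{jl}$, since $\ell_i(b_{jl})=-\gamma/\alpha<\ell_i(p_j)<0=\ell_i(b_{ij})$.

Put $g_\sigma=2^\sigma-1$. Call $(i,l)$ a *pair of level $\sigma\ge2$* if $l-i=g_\sigma$. For such a pair let $g=g_{\sigma-1}$ and $\psi=\psi_{b_{il}}$. By (i), $\psi$ is defined, and it decreases strictly from $b_{il}$ toward $p_i$ and toward $p_l$. We claim that

$$\psi(b_{i,i+g})<0\qquad\text{or}\qquad\psi(b_{l-g,l})<0.\tag{6}$$

Let $j=l-g=i+g+1$. If $\psi(b_{jl})\ge0$, then (iii) and $\psi(p_j)\le0$ give $\psi(b_{ij})\le0$. By (ii), $\psi(b_{i,j-1})<0$, which proves (6).

Call the pair a *left pair* if the first inequality in (6) holds, and a *right pair* otherwise. Suppose the left pairs with first index $i$ have levels $\sigma_1>\dots>\sigma_c$. Since $g_{\sigma_{h+1}}\le g_{\sigma_h-1}$, statements (i) and (ii) show that

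$$b_{i,i+g_{\sigma_1}},\ \dots,\ b_{i,i+g_{\sigma_c}},\ p_i$$

is a chain. Hence $c\le k$. In the same way, at most $k$ right pairs have a given second index. There are thus at most $2mk$ pairs.

On the other hand, write $\log_2m=L+\xi$, with $L$ an integer and $0\le\xi<1$. The number of pairs is at least

$$\sum_{\sigma=2}^L(m-g_\sigma)\ge m(L-1-2^{1-\xi})\ge m(\log_2m-3),$$

because $\xi+2^{1-\xi}\le2$ by convexity. Therefore $m\le2^{2k+3}$ and $N\le4^{k+2}$. ∎

Bounding the number of facets by the size of the sections is a known problem. Chazelle, Edelsbrunner and Guibas [13] found the sharp order in dimension three; see [14] for higher dimensions. The following crude estimate is enough here.

**PROPOSITION 6.** *Let $P$ be a pointed polyhedron of dimension $r\ge2$ whose sections have at most $s\ge2$ edges. Then $P$ has at most $s^{s^{r-2}}$ facets.*

PROOF. The case $r=2$ is trivial. Let $r\ge3$. Sections of a facet are sections of $P$. By induction, each facet is therefore adjacent to at most $\Delta=s^{s^{r-3}}$ other facets.

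Given two facets, take a plane in $\operatorname{aff}P$ that meets $\operatorname{ri}P$ and the relative interiors of both. All nearby planes in $\operatorname{aff}P$ do the same. We may thus assume that the plane meets each $(r-2)$-face in at most one point and misses all faces of lower dimension. The edges of the resulting section form a path or a cycle. Each lies in a unique facet, consecutive edges lie in adjacent facets, and both given facets occur. The adjacency graph of the facets thus has diameter at most $s-1$, so it has at most $1+\Delta+\dots+\Delta^{s-1}\le\Delta^s$ nodes. ∎

**THEOREM 2.** *$K(S)$ is finite if and only if $S$ is a polyhedron. If $S$ is a polyhedron of rank $r$ with $\varphi$ nonempty faces, then*

$$r\le K(S)\le\varphi,$$

*and $K(S)\ge\log_4N-2$ whenever a section of $S$ has $N\ge1$ edges. The same statements hold if only Newton runs are allowed in Definition 1.*

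PROOF. The lower bounds follow from Propositions 3, 4 and 5.

For the upper bound we use path following as in Katzenelson [15]. The map $H_2$ is bijective, because (1) has a unique solution for every $q$. Put $\eta(\tau)=H_2^{-1}((1-\tau)H_2(y^0))$. Since $H_2$ is affine on each cell, the nonempty sets $J_F=\{\tau\in[0,1]:\eta(\tau)\in C_F\}$ are closed intervals covering $[0,1]$.

If $y^k=\eta(\tau)$ with $\tau<1$, choose $F$ such that $\tau\in J_F$ and $\tau'=\max J_F>\tau$. The choices $V^k=V_F$ and $\lambda^k=(\tau'-\tau)/(1-\tau)$ give $y^{k+1}=\eta(\tau')$. No face is used twice. The last step has $\lambda^k=1$ and $\bar y^k=y^*\in C_F$, so $\bar x^k=x^*$. This Newton run has at most $\varphi$ iterations.

Conversely, suppose $k=K(S)<\infty$. We may assume $m=\dim S\ge2$. By Theorem 1, $S$ is locally polyhedral. Let $Q_1\subset Q_2\subset\cdots$ be $m$-dimensional cubes that exhaust $\operatorname{aff}S$ and are centered in $\operatorname{ri}S$. Each edge of a section of the polytope $S\cap Q_j$ lies in an edge of the corresponding section of $S$ or of $Q_j$. By Propositions 3 and 5, such a section has at most $4^{k+2}+2m$ edges. By Proposition 6, the number of facets of $S\cap Q_j$ is bounded independently of $j$.

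Let $\mathcal I_j$ be the set of half-spaces of $\operatorname{aff}S$ that define those facets of $S\cap Q_j$ which meet $\operatorname{ri}Q_j$. These half-spaces cut $S\cap Q_j$ out of $Q_j$, and $\mathcal I_j\subseteq\mathcal I_{j+1}$. The sets $\mathcal I_j$ are therefore eventually constant, and $S$ is the intersection of their finitely many members. ∎

**COROLLARY 1.** *If $K(S)\le k$, then $S$ is a polyhedron of rank at most $k$ with at most $2^{8^{k^2}}$ facets. In particular, the pointed polyhedra with $K(S)\le k$, in all dimensions together, have finitely many combinatorial types.*

PROOF. By Theorem 2, $S$ is a polyhedron of rank $r\le k$. If $r\le1$, it has at most two facets. Otherwise, intersect $S$ with the orthogonal complement of its lineality space. This gives a pointed polyhedron of dimension $r$ with the same number $N$ of facets. Proposition 6 with $s=4^{k+2}$ yields

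$$\log_2N\le s^{r-1}\le2^{(k-1)(2k+4)}\le8^{k^2}.\qquad∎$$

We do not know whether these bounds have the best possible order. Unlike Theorem 1, they use QPs whose condition number depends on $S$.

The problems (4) are degenerate, in that $f(x^*)=0$. For arbitrary convex sets, exceptional data cannot be avoided. The closed convex hull of the points $(1/j,1/j^2)$, $j\ge1$, is not locally polyhedral, yet $\Pi$ is affine near almost every point. For each $M$ and almost every $q$, one Newton step then suffices near the solution. Where $\Pi$ is analytic and not affine, however, failure to terminate is typical.

**THEOREM 3.** *Suppose that $\Pi$ is real analytic and not affine on a ball centered at a point $y^*$. For each $M$ take $q=A\Pi(y^*)-y^*$, so that $H_2(y^*)=0$. Then, for almost every symmetric positive definite $M$, the Newton run with unit steps from almost every $z^0$ near $z^*$ converges to $z^*$ without reaching it.*

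PROOF. The Newton map $T_M(y)=y-(I-A\Pi'(y))^{-1}H_2(y)$ is analytic in $(M,y)$, with $T_M(y^*)=y^*$ and $T_M'(y^*)=0$. Near $y^*$, the map $\Pi$ is the gradient of an analytic function with a nonzero homogeneous Taylor term of degree at least three. Choose a unit vector $a$ at which this term does not vanish. Then

$$h(t)=t-\tfrac12a^T\bigl(\Pi(y^*+ta)-\Pi(y^*)\bigr)$$

is not affine near zero.

For $M_0=I-\frac12aa^T$, the map $T_{M_0}$ acts on the line $y^*+ta$ as $t\mapsto t-h(t)/h'(t)$. Its derivative $hh''/h'^2$ is not identically zero. Compositions of nonconstant analytic germs in one variable are nonconstant. Hence, for each $k$, some Taylor coefficient of positive order of the $k$th iterate $T_M^k$ at $y^*$ is nonzero at $M=M_0$. This coefficient is analytic on the connected set of symmetric positive definite matrices, so it vanishes only on a null set.

Exclude these countably many null sets, together with the matrices for which $A$ is singular. For any remaining $M$, take a ball about $y^*$ on which $T_M$ at least halves the distance to $y^*$. Each $T_M^k$ is analytic and nonconstant on this ball, so it takes the value $y^*$ only on a null set. This proves the result for Formulation 2. The bijection $x\mapsto Ax-q$ transfers it to Formulation 1. ∎

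If $\Pi$ is affine near $y^*$ with Jacobian $V$, differentiating $V(y-\Pi(y))=0$ gives $V^2=V$. Theorem 3 therefore applies whenever $\Pi$ is analytic near $y^*$ and $\Pi'(y^*)$ has an eigenvalue in $(0,1)$. For the semidefinite cone this covers every nonsingular indefinite $y^*$, since eigenvalues $\mu_i>0>\mu_j$ of $y^*$ give the eigenvalue $\mu_i/(\mu_i-\mu_j)$ of $\Pi'(y^*)$. These points correspond to the strictly complementary solutions that are neither zero nor positive definite.

REFERENCES

1. B. Chen, Finite convergence of nonsmooth equation based methods for affine variational inequalities, *Applied Mathematics Letters* **5** (4), 19–24 (1992).
2. M. Kojima and S. Shindo, Extensions of Newton and quasi-Newton methods to systems of $PC^1$ equations, *Journal of the Operations Research Society of Japan* **29**, 352–374 (1986).
3. A. Fischer and C. Kanzow, On finite termination of an iterative method for linear complementarity problems, *Mathematical Programming* **74**, 279–292 (1996).
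4. D. Sun, J. Han and Y. Zhao, On the finite termination of the damped-Newton algorithm for the linear complementarity problem (in Chinese), *Acta Mathematicae Applicatae Sinica* **21** (1998).
5. T. Roubal, On semilocal convergence of a semismooth\* Newton method, arXiv:2611.32177, (2026).
6. J.-P. Dussault, M. Frappier and J.Ch. Gilbert, A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem, *EURO Journal on Computational Optimization* **7**, 359–380 (2019).
7. E. Bach, Y. Disser, S. Huiberts and N. Mosis, An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648, (2025).
8. J.S. Pang, Newton's method for B-differentiable equations, *Mathematics of Operations Research* **15**, 311–341 (1990).
9. L. Qi and J. Sun, A nonsmooth version of Newton's method, *Mathematical Programming* **58**, 353–367 (1993).
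10. S. Fujishige, T. Hayashi, K. Yamashita and U. Zimmermann, Zonotopes and the LP-Newton method, *Optimization and Engineering* **10**, 193–205 (2009).
11. V. Klee, Some characterizations of convex polyhedra, *Acta Mathematica* **102**, 79–107 (1959).
12. S.M. Robinson, Normal maps induced by linear transformations, *Mathematics of Operations Research* **17**, 691–714 (1992).
13. B. Chazelle, H. Edelsbrunner and L.J. Guibas, The complexity of cutting complexes, *Discrete and Computational Geometry* **4**, 139–181 (1989).
14. J.C. Lagarias, Y. Luo and A. Padrol, Moser's shadow problem, arXiv:1310.4345, (2018).
15. J. Katzenelson, An algorithm for solving nonlinear resistor networks, *Bell System Technical Journal* **44**, 1605–1620 (1965).
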